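# The Minimax Rate for Sparse Signal Recovery under Unknown Dependence with Logarithmically Many Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of sparse differences between two $p$-dimensional Gaussian means when the sample size is proportional to $\log p$. The variances are known. The common correlation matrix is unknown and has bounded spectrum, and every coordinate has conditional variance at most $1/\omega$ given some $K-1$ unidentified others. For known $\omega$, $K$ and sparsity exponent $\beta$, we determine the minimax identification boundary. We also determine the minimax exponent of the marginal false non-discovery rate, with the marginal false discovery rate held at a level below $1/2$, in a range that contains the whole partial recovery region when $\beta\ge1/2$. Both are given by a finite-dimensional variational problem and are attained by one max-min scan. As the sample size grows, the boundary moves from the line $r=\beta$ of independent data to the line $r=\beta/\omega$ of Li and Zhong (2014). For $K=2$ it starts to move, along a sphere-packing curve, while true correlations may still be smaller than spurious ones. For the class of sparse precision matrices, the boundary of Li and Zhong remains attainable whenever $\log p=o(n)$, and the whole gain can be lost with $O(\log p)$ observations.

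## 1. Introduction

A gene expression study often measures thousands of genes on a few dozen subjects. Correlation among the genes can help to locate those that are differentially expressed, but it has to be learned from the same few subjects. We examine this in the model

$$X_{ij}\sim N(\mu_i,\Sigma)\ \text{ independently},\qquad i=1,2,\quad 1\le j\le n_i,\tag{1.1}$$

where $\Sigma$ is an unknown $p\times p$ correlation matrix. Put $n=n_1n_2/(n_1+n_2)$ and $m=n_1+n_2-2$. A fraction $p^{-\beta}$ of the components of $\delta=\mu_1-\mu_2$ are non-zero, with size at least $\sqrt{2r\log p/n}$, and the aim is to find them.

For independent coordinates the identification boundary is $r=\beta$. Optimal error rates in that case are studied by Rabinovich, Ramdas, Jordan and Wainwright (2020) and Abraham, Castillo and Roquain (2024). For known dependence, Hall and Jin (2010) treat detection, Ji and Jin (2012) and Jin, Zhang and Zhang (2014) treat variable selection, and Ghosh and Chakrabarti (2026) obtain the first-order Bayes risk in a one-factor model.

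The closest work is that of Li and Zhong (2014, 2017), who allow $\Omega=\Sigma^{-1}$ to be unknown. When its diagonal entries equal $\omega$, they obtain the boundary $r=\beta/\omega$ and the rate $p^{-\beta-(\sqrt{\omega r}-\sqrt\beta)^2}$ for the marginal false non-discovery rate (mFNR). Their DATE procedure plugs in a consistent estimate of $\Omega$. For this the 2014 paper assumes that $\Omega$ is sparse and that $\log p\asymp n^\theta$ for some $\theta<1/2$.

We ask how far the sample size can be reduced, and solve the problem at the critical scale $m\approx2\kappa\log p$. At this scale spurious sample correlations are of constant size. Verzelen (2012) showed that the order of minimax risks in sparse regression changes there. Sharp thresholds at the same scale are known for recovering hidden correspondences (Dai, Cullina and Kiyavash, 2023; Wang and Hu, 2026).

Those thresholds do not determine the identification boundary. A vanishing fraction of misjudged coordinates can produce more false discoveries than there are signals. In the other direction, a coordinate can be recognized as a signal because *no* other coordinate behaves as its neighbor would under the null. This requires no neighbor to be identified. Our variational formula accounts for both effects.

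Several tools are borrowed. Testing by an empirical divergence goes back to Hoeffding (1965). Charging $\log p$ for each part of a partition underlies the decoder of Wang and Hu (2026), and is related to the multivariate mutual information of Chan et al. (2016). Lemma 4 adapts the soft-covering argument (Wyner, 1975; Cuff, 2013). The function (4.1) is a sphere-packing exponent in the sense of Shannon, Gallager and Berlekamp (1967).

Section 2 gives the lower bounds and Section 3 a procedure that attains them. Section 4 evaluates the boundary, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Lower Bounds for Signal Identification under Unknown Dependence

Let $\hat S$ be the pooled sample covariance matrix, and put

$$\hat x=(\bar X_1-\bar X_2)\sqrt{n/(2\log p)},\qquad u=\delta\sqrt{n/(2\log p)}.$$

Given $u$, we have $\hat x\sim N(u,\Sigma/(2\log p))$, and $m\hat S$ is an independent Wishart matrix with $m$ degrees of freedom. A set used as a subscript denotes a subvector or principal submatrix, and $e_j$ is the $j$th unit vector. The symbol $L_p$ denotes a factor bounded by a power of $\log p$.

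Fix $\omega>1$ and an integer $K\ge2$, and put $\rho=\sqrt{1-1/\omega}$. A *witness* for $j$ in a matrix $V$ is a set $W\ni j$ with $|W|\le K$ and $(V_W^{-1})_{jj}\ge\omega$. We use three conditions.

**(A1)** The $u_k$ are i.i.d. Each is zero with probability $1-p^{-\beta}$, where $0<\beta<1$, and is otherwise drawn from a law $\pi_p$ on $\{t:|t|\ge\sqrt r\}$.

**(A2)** $\Sigma\in\mathcal C(\omega,K,C_0)$, the class of correlation matrices with eigenvalues in $[C_0^{-1},C_0]$ in which every coordinate has a witness.

**(A3)** $m=2\kappa\log p+O(1)$ for a constant $\kappa>0$.

Witnesses exist if every row of $\Omega$ has at most $K$ non-zero entries and $\min_k\Omega_{kk}\ge\omega$. However, (A2) does not require $\Omega$ to be sparse.

Write FP, TP, FN and TN for the numbers of false and true positives and negatives. With $0/0=0$, set

$$\mathrm{mFDR}=\frac{E(\mathrm{FP})}{E(\mathrm{FP})+E(\mathrm{TP})},\qquad \mathrm{mFNR}=\frac{E(\mathrm{FN})}{E(\mathrm{FN})+E(\mathrm{TN})}.$$

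For $y\in\mathbb R^k$ and positive definite $k\times k$ matrices $S$ and $V$, define

$$D(y,S;V)=y'V^{-1}y+\kappa\{\operatorname{tr}(V^{-1}S)-\log\det(V^{-1}S)-k\}.$$

Let $U$ be a finite set with a distinguished element $1$, called the root. An *explanation* $\mathcal E=(P,V)$ of $U$ consists of a partition $P$ of $U$ and a positive definite correlation matrix $V$ that is block diagonal along $P$. We require that the part containing the root contain a witness for the root in $V$. The *cost* of the explanation is

$$c_{\mathcal E}(y,S)=\max_C\{D(y_C,S_C;V_C)-s(C)\}.\tag{2.1}$$

Here $C$ runs over the unions of parts that include the root part, and $s(C)$ is the number of other parts in $C$.

The root part represents true neighbors of the root. Every other part represents a group that resembles neighbors by chance. Such a group can be chosen in about $p$ ways, which accounts for the term $-s(C)$.

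The exponent of the problem is

$$\psi(r,b)=\inf\big\{c_{\mathcal E_1}(x-\sqrt r\,e_1,S):\ c_{\mathcal E_0}(x,S)\le b\big\},\qquad \psi(r)=\psi(r,\beta).\tag{2.2}$$

The infimum is over sets with $|U|\le2K-1$, pairs $(x,S)$ indexed by $U$, and explanations $\mathcal E_0,\mathcal E_1$ of $U$. Thus the same data receive a null explanation and a signal explanation, which may disagree about who the neighbors are.

Multiplying $y$ by a number in $[-1,1]$ does not increase (2.1), so $\psi(r)$ is non-decreasing. Put

$$r^*=\sup\{r:\psi(r)=0\}.$$

**Theorem 1.** Assume (A3), and (A1) with $\pi_p$ the point mass at $\sqrt r$. Let $\alpha<1/2$ and $\eta>0$. There is a constant $C_0$ such that any sequence of procedures with $\mathrm{mFDR}\le\alpha$ throughout $\mathcal C=\mathcal C(\omega,K,C_0)$ satisfies, for large $p$,

$$\sup_{\Sigma\in\mathcal C}\mathrm{mFNR}\ge p^{-\beta-\min\{\psi(r),\,r\}-\eta}.$$

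Below $r^*$ a fixed fraction of the signals is lost.

**Theorem 2.** Assume (A3), and (A1) with $\pi_p$ the point mass at $\sqrt r$. Let $r<r^*$ and $\alpha<1$. There is a constant $C_0$ such that any sequence of procedures with $\mathrm{mFDR}\le\alpha$ throughout $\mathcal C$ satisfies, for large $p$,

$$\sup_{\Sigma\in\mathcal C}E(\mathrm{FN})\ge p^{1-\beta}/(16K).$$

The proofs use only matrices that are block diagonal after relabeling, with blocks of size at most $4K$. Both theorems therefore remain true when $\mathcal C$ is restricted to such matrices, whose inverses are sparse.

The term $r$ in Theorem 1 arises from mistaking a signal for a signal at a highly correlated neighbor, an effect known in regression from Jin, Zhang and Zhang (2014). It is present for every $m$, even when $\Sigma$ is known, so Theorem 4 of Li and Zhong (2014) needs an additional restriction. For example, take $\beta=0.6$, $r=0.15$ and independent pairs with correlation $-\sqrt{0.9}$. That theorem gives the rate $p^{-\beta-0.202\ldots}$, whereas (A.6) below gives $\mathrm{mFNR}\ge p^{-\beta-0.154}$.

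## 3. A Max-Min Scan to Recover Signals

Let $\gamma=(\log p)^{-1/2}$. For a set $U$ with root $j$ and a number $t$, put

$$J_j(U;t)=\inf_{\mathcal E}c_{\mathcal E}(\hat x_U-te_j,\hat S_U).$$

The procedure has three steps.

1. Call a non-empty set $T$ of at most $K-1$ coordinates *quiet* if $D(\hat x_T,\hat S_T;V)\le\beta+\gamma$ for some positive definite correlation matrix $V$.
2. For each $j$, compute
$$R_j=\max_T\min_{T'}J_j(\{j\}\cup T\cup T';0),$$
where $T$ and $T'$ run over the quiet sets not containing $j$. If there are none, set $R_j=-\infty$.
3. Declare $j$ a signal if $R_j>\beta+K\gamma$ and $\hat x_j^2>\gamma$.

The set $T$ offers evidence against the null. The set $T'$ replies with coordinates that could serve as a witness under the null. The mild requirement $\hat x_j^2>\gamma$ removes fake signals created by signal-bearing neighbors. The procedure uses $\beta,\omega,K$ and $\kappa$, but not $r$, $\pi_p$ or $C_0$.

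One estimate controls both kinds of error. Join $k$ and $l$ by an edge if $|\Sigma_{kl}|>1/m$. Since $\sum_l\Sigma_{kl}^2\le C_0^2$, all degrees are at most $C_0^2m^2$. Fix a witness $W_j$ for $j$ in $\Sigma$. Let $G_j$ be the event that $u_k=0$ for every $k\ne j$ within graph distance $K$ of $W_j$. This event is independent of $u_j$ and of the noise, and $P(G_j^c)\le L_pp^{-\beta}$.

**Lemma 5.** Assume (A1)–(A3). Uniformly in $\Sigma$, $j$, $u_j$ and $y\le2$,

$$P\big(G_j\text{ holds and }J_j(W_j\cup T;u_j)>y\text{ for some quiet }T\ \big|\ u_j\big)\le L_p\,p^{-y+(K-1)\gamma}.$$

Under the null we use the true witness as the reply $T'$. Under the alternative we use it as the evidence $T$. This gives the upper bound.

**Theorem 3.** Assume (A1)–(A3) and $r>r^*$. For every $C_0$, the max-min scan satisfies, uniformly in $\Sigma$ and $\pi_p$,

$$\mathrm{mFDR}\to0\qquad\text{and}\qquad \mathrm{mFNR}\le p^{-\beta-\min\{\psi(r),\,r,\,\beta\}+o(1)}.$$

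By Theorems 2 and 3, $r^*$ is the minimax boundary for finding all but a vanishing fraction of the signals. By Theorems 1 and 3, the minimax exponent of the mFNR above the boundary, in the limit of large $C_0$, is

$$\beta+\min\{\psi(r),r\}\qquad\text{whenever }\min\{\psi(r),r\}\le\beta.$$

For $\beta\ge1/2$ this covers the whole partial recovery region, where the exponent is at most $1$.

## 4. The Identification Boundary

We first compare $\psi$ with the exponent for independent data and with the exponent of Li and Zhong.

**Theorem 4.**

(a) We have $(\sqrt r-\sqrt\beta)_+^2\le\psi(r)\le(\sqrt{\omega r}-\sqrt\beta)_+^2$, and hence $\beta/\omega\le r^*\le\beta$. As $\kappa\to\infty$ with $K$ fixed,
$$\min\{\psi(r),1\}\to\min\{(\sqrt{\omega r}-\sqrt\beta)_+^2,1\}.$$

(b) If $\kappa\log\omega\le K-1-\rho^2\beta$, then $r^*=\beta$, and $\psi(r)=(\sqrt r-\sqrt\beta)_+^2$ for $r\le4\beta$.

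(c) If $\kappa\log\omega>K-1$, then $r^*<\beta$.

For $K=2$, the witness condition says that each coordinate has absolute correlation at least $\rho$ with some other coordinate. With suitable $\rho$, this covers the autoregressive, block diagonal and penta-diagonal models simulated by Li and Zhong, in any ordering of the coordinates. Let $\phi(v)=v-1-\log v$ and

$$h(r)=\min_{a\in\mathbb R,\ v>0}\big\{\omega(\kappa+r)(a-\rho)^2+\kappa\phi(\omega v):\ (\kappa+r)a^2+\kappa\phi(v)\le1\big\}.\tag{4.1}$$

**Theorem 5.** Let $K=2$.

(a) If $\kappa\log\omega\le1$, then $r^*$ is the unique root of $r+h(r)=\beta$. In this range, $r^*<\beta$ if and only if $\kappa\log\omega>1-\rho^2\beta$.

(b) If $\kappa\log\omega<1+\kappa\log\{1+\rho^2\beta/(\kappa+\beta/\omega)\}$, then $r^*>\beta/\omega$.

(c) If $\kappa\ge\rho^{-2}+2\rho^{-1}\sqrt{\beta/\omega}$, then $r^*=\beta/\omega$.

The largest squared sample correlation between one coordinate and $p$ independent ones tends to $1-e^{-1/\kappa}$. A true correlation $\rho$ thus stands out only when $\kappa\log\omega>1$. Part (a) shows that dependence lowers the boundary strictly before this point. Part (b) shows that the line $r=\beta/\omega$ is still out of reach just after it.

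For example, let $\rho=\beta=0.6$. Then $r^*=0.6$ for $\kappa\le1.75$ and $r^*=0.384$ for $\kappa\ge4.85$. For $1.76\le\kappa\le2.64$, it lies strictly between these values. The simulations of Li and Zhong have $m/(2\log p)>8$, while their breast cancer example has $m/(2\log p)\approx2.48$.

We can now say how far their sample size condition can be relaxed.

**Corollary 1.** Consider the correlation matrices with eigenvalues in $[C_0^{-1},C_0]$ that satisfy $\max_k\sum_l|\Omega_{kl}|\le M$ and $\min_k\Omega_{kk}\ge\omega$. Assume (A1).

(a) Suppose $\log p=o(m)$ and $\omega r>\beta$. For every $\eta>0$ there is a procedure such that, uniformly on this class, $\mathrm{mFDR}\to0$ and, for large $p$,
$$\mathrm{mFNR}\le p^{-\beta-\min\{(\sqrt{\omega r}-\sqrt\beta)^2,\,r,\,\beta\}+\eta}.$$

(b) Suppose $m=O(\log p)$, $r<\beta$, and $\pi_p$ is the point mass at $\sqrt r$. However large $\omega$ is, there are constants $C_0$ and $M$ with the following property. Every procedure with $\mathrm{mFDR}\le\alpha<1$ on the class misses, for some member of the class, an expected fraction of the signals that is bounded away from zero.

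## 5. Discussion

With $m\asymp\log p$, the benefit of dependence is not described by the diagonal of $\Omega$ alone. It also depends on how many coordinates are needed to produce that diagonal, and on how easily chance can imitate or conceal them.

Several questions remain. We assume a common covariance matrix with known variances, and at this sample size knowing the variances is a real restriction. We do not adapt to $\beta$, $\omega$ or $K$. The gain in Theorem 5(a), in particular, uses the knowledge that null coordinates have witnesses too. Our bounds need not match when $\min\{\psi(r),r\}>\beta$. Finally, the scan solves $O(p^{2K-1})$ optimization problems of fixed dimension. It establishes attainability, and we have not studied its finite-sample behavior.

## Appendix: Technical Details

Each of the two terms of $D$ is a multiple of a Gaussian Kullback–Leibler divergence. Each is therefore non-negative, invariant under invertible linear maps, and non-increasing when coordinates are deleted. The functions $D$ and $c_{\mathcal E}$ are convex in $(y,S)$. If $V$ is block diagonal along $P$, then

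$$D(y,S;V)=\sum_{B\in P}D(y_B,S_B;V_B)+\kappa\log\frac{\prod_{B\in P}\det S_B}{\det S}.\tag{A.1}$$

A *configuration* is a choice of $(U,x,S,\mathcal E_0,\mathcal E_1)$ with $|U|\le2K-1$. We write $\mathcal E_i=(P_i,V_i)$ and let $B^i$ be its root part. We also write $c_0=c_{\mathcal E_0}(x,S)$ and $c_1=c_{\mathcal E_1}(x-\sqrt re_1,S)$.

### A.1. Lemmas 1–3

**Lemma 1.** Assume (A2) and (A3). Let $|C|=k\le2K$, and let $V$ satisfy $\lambda_{\min}(V)\ge C_0^{-1}$ and $\|V-\Sigma_C\|\le2K/m$. Uniformly for $y$ bounded above,

$$P\{D(\hat x_C-u_C,\hat S_C;V)>y\mid u\}\le L_pp^{-y}.$$

*Proof.* First let $V=\Sigma_C$. By Bartlett's decomposition, $D\log p\le\{1+O(1/m)\}Z$, where

$$Z=\tfrac12\chi^2_{k(k+1)/2}+\sum_{i=1}^k\tfrac m2\,\phi(\xi_i/m),\qquad \xi_i\sim\chi^2_{m-i+1},$$

and the summands are independent. Take $t=1-k/m$ and $d_i=(k-i+1)/2$. Direct integration gives

$$E\exp\{\tfrac{tm}2\phi(\xi_i/m)\}=\Big(\frac m{2e}\Big)^{(m-k)/2}\frac{\Gamma(d_i)\,(m/k)^{d_i}}{\Gamma\{(m-i+1)/2\}}.$$

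By Stirling's formula this is at most a power of $m$, and so is the factor from the first summand. Hence $Ee^{tZ}\le L_p$, and Markov's inequality gives the claim.

For general $V$, put $\epsilon=2KC_0/m$. Then $V\le(1+\epsilon)\Sigma_C$ and $\Sigma_C\le(1+\epsilon)V$. Using $\lambda\le2\phi(\lambda)+2$, we obtain

$$D(\cdot,\cdot;V)\le(1+2\epsilon)D(\cdot,\cdot;\Sigma_C)+3\kappa k\epsilon.$$

This changes the bound by a constant factor only. ∎

**Lemma 2.** There are constants $a\ge1$ and $A$, depending only on $\kappa$ and $K$, with $a\to1$ as $\kappa\to\infty$, for which the following holds. In any configuration with $c_0,c_1\le2$, each of $S,V_0,V_1$ is at most $a$ times each of the others, and

$$c_{\mathcal E_1}(-\sqrt re_1,V_0)\le A,\qquad c_{\mathcal E_0}(\sqrt re_1,V_1)\le A.\tag{A.2}$$

Moreover, $\min\{\psi(r,b),1\}$ is continuous in $b\in(0,2]$.

*Proof.* Taking $C=U$ in (2.1) shows that $D(x,S;V_0)$ and $D(x-\sqrt re_1,S;V_1)$ are at most $2K$. Every eigenvalue $\lambda$ of $V_i^{-1}S$ therefore has $\phi(\lambda)\le2K/\kappa$, which gives $a$. The triangle inequality gives $r(V_i^{-1})_{11}\le2K(1+\sqrt a)^2$, and (A.2) follows.

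Let $b'<b\le2$, and take a configuration with $c_0\le b$ and $c_1\le2$. Replace $(x,S)$ by $(1-t)(x,S)+t(0,V_0)$, where $t=1-b'/b$. Since $c_{\mathcal E_0}(0,V_0)=0$, convexity bounds the new costs by $b'$ and $c_1+tA$. As $\psi(r,b)$ is non-increasing in $b$, continuity follows. ∎

**Lemma 3.** If $r<r^*$, there is a configuration with $c_0<\beta$ such that

$$x_{B^1}=\sqrt re_1,\qquad S_{B^1}=(V_1)_{B^1},\qquad D(x_C-\sqrt re_1,S_C;(V_1)_C)<s(C)\tag{A.3}$$

for every union $C\supsetneq B^1$ of parts of $P_1$.

*Proof.* Fix $r'\in(r,r^*)$ and put $g=(r'-r)/2$. For small $\eta$, take a configuration for $r'$ with $c_0\le\beta$ and $c_1\le\eta$. Then $|x_1-\sqrt{r'}|\le\sqrt\eta$. Multiplying $x$ by $\sqrt{r/r'}$ lowers each term of $c_0$ by at least $(1-r/r')x_1^2$. We obtain a configuration for $r$ with $c_0\le\beta-g$ and $c_1\le\eta$.

Next we make the root block exact. Write $V=(V_1)_{B^1}$. Let $H$ be block diagonal, equal to

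$$V^{1/2}(V^{-1/2}S_{B^1}V^{-1/2})^{-1/2}V^{-1/2}$$

on $B^1$ and to the identity elsewhere. Replace $S$ by $HSH'$ and $x_{B^1}$ by $\sqrt re_1$. The two equalities in (A.3) now hold.

Since $c_1\le\eta$, we have $\|V_1^{-1/2}(H-I)V_1^{1/2}\|=O(\sqrt\eta)$. By Lemma 2, $S$ has changed by a factor $1+O(\sqrt\eta)$ in the positive definite order, and $x$ has moved by $O(\sqrt\eta)$ in the norms defined by $V_0^{-1}$ and $V_1^{-1}$. These bounds pass to every subset $C$. Each term of either cost therefore changes by $O(\sqrt\eta)$, with constants depending only on $\kappa$ and $K$.

Finally, replace $(x,S)$ by $(1-t)(x,S)+t(\sqrt re_1,V_1)$, where $t\in(0,1)$ is fixed and $tA<g/2$. The equalities persist. By convexity, $c_0\le\beta-g/2+O(\sqrt\eta)$, and the divergence in (A.3) is at most $(1-t)\{s(C)+O(\sqrt\eta)\}$. It remains to take $\eta$ small. ∎

### A.2. Lemma 4

For the lower bounds we set $n_1\mu_1+n_2\mu_2=0$. After an orthogonal transformation, the data consist of $\hat x$ and $m+1$ independent $N(0,\Sigma)$ vectors. The $k$th *column* is the list of their $k$th entries.

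The condition $\mathrm{mFDR}\le\alpha$ implies

$$E(\mathrm{FP})\le\frac{\alpha}{1-\alpha}\,p^{1-\beta},\tag{A.4}$$

and we use only this consequence. Applying a procedure after a uniformly random relabeling of the coordinates preserves (A.4) on $\mathcal C$ and does not increase $\sup E(\mathrm{FN})$. We may therefore assume that the procedure is permutation equivariant.

Take any configuration. For each non-root $i\in U$, adjoin a twin $i'$ by the rule

$$Z_{i'}=\rho Z_i+\sqrt{1-\rho^2}\,\xi_i,$$

with independent standard normal $\xi_i$. Extend each of $S,V_0,V_1$ by this rule, put $x_{i'}=\rho x_i$, and place $i'$ in the part of $i$ in both partitions. Changing variables from $Z_{i'}$ to $\xi_i$ shows that no term of either cost changes. Now $|U|\le4K-3$, and in both $V_0$ and $V_1$ every coordinate has a witness inside its own part.

Let $N=\lfloor p/(4|U|)\rfloor$. Form a block diagonal matrix $\Sigma_{\rm bg}$ of order $p-|U|$ that contains $N$ copies of each block of $V_0$ and $N$ copies of each block of $V_1$. Fill the remaining positions with pairs and at most one triple, each with all correlations equal to $\rho$. For a suitable $C_0$, both matrices

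$$\Sigma^{(i)}=V_i\oplus\Sigma_{\rm bg},\qquad i=0,1,$$

belong to $\mathcal C(\omega,K,C_0)$. Let $\mathbb P_i$ be the law of the data under $\Sigma^{(i)}$, given $u_1=i\sqrt r$.

Let $\mathbb Q$ be the law under the covariance matrix $S\oplus\Sigma_{\rm bg}$, with $u_U$ fixed at $x$ and the other $u_k$ drawn as in (A1). This law is a device for the proof and need not belong to the model.

**Lemma 4.** Let $F$ be the event that an equivariant procedure selects the root, or the complement of that event. For $i=0,1$ and every $\eta>0$,

$$\mathbb P_i(F)\ge p^{-c_i-\eta}\{\mathbb Q(F)-o(1)\}.$$

If (A.3) holds, then also $\mathbb P_1(F)=\mathbb Q(F)+o(1)$.

*Proof.* Fix $i$. Let $B_0,\dots,B_s$ be the parts of $P_i$, with the root in $B_0$. Each $B_l$ has $N+1$ copies in $\Sigma^{(i)}$, where copy $0$ is the one in $U$.

For $t\in\{0,\dots,N\}^s$, let $\mathbb Q_t$ be the image of $\mathbb Q$ when copies $0$ and $t_l$ of $B_l$ are exchanged for each $l\ge1$. Let $\bar{\mathbb Q}$ be the average of the $\mathbb Q_t$. By equivariance, $\bar{\mathbb Q}(F)=\mathbb Q(F)$.

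Let $q$ be the density of the columns in $U$ under $\mathbb Q$, and $q_C$ its marginal on $C$. Let $g_l$ be the density of the columns in $B_l$ under $\mathbb P_i$. Let $f_l$ be that density given that no non-root coordinate carries a signal. Then $f_l$ is Gaussian and $g_l\ge(1-p^{-\beta})^{|B_l|}f_l$. Writing $Y_0$ for the columns in $B_0$ and $Y_{l,k}$ for those in copy $k$ of $B_l$, we have

$$L:=\frac{d\bar{\mathbb Q}}{d\mathbb P_i}=\frac1{(N+1)^s}\sum_t\frac{q(Y_0,Y_{1,t_1},\dots,Y_{s,t_s})}{g_0(Y_0)\prod_{l\ge1}g_l(Y_{l,t_l})}.$$

By symmetry, $L$ has the same law under $\bar{\mathbb Q}$ as under $\mathbb Q$.

For $I\subset\{1,\dots,s\}$, let $L_I$ be the contribution of those $t$ with $\{l:t_l=0\}=I$, and put $C=B_0\cup\bigcup_{l\in I}B_l$. Under $\mathbb Q$, the copies outside $U$ are independent with densities $g_l$. Integrating them out gives

$$E_{\mathbb Q}(L_I\mid Y_U)\le\{1+o(1)\}\,N^{-|I|}\frac{q_C}{f_0\prod_{l\in I}f_l}(Y_C).\tag{A.5}$$

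Under $\mathbb Q$, the logarithm of the last ratio, divided by $\log p$, converges in probability to $D(x_C-i\sqrt re_1,S_C;(V_i)_C)$. The vector $\hat x$ contributes the quadratic term, and the law of large numbers for the other $m+1$ vectors gives the rest.

Since $N\asymp p$ and $|I|=s(C)$, the conditional Markov inequality yields $\bar{\mathbb Q}(L>p^{c_i+\eta})\to0$. The first claim follows from

$$\mathbb P_i(F)\ge p^{-c_i-\eta}\,\bar{\mathbb Q}(F,\ L\le p^{c_i+\eta}).$$

Now suppose that (A.3) holds and $i=1$. Then $q_{B_0}=f_0$, so $E_{\mathbb Q}L_\emptyset\le1+o(1)$. By (A.5), $L_I\to0$ in probability for $I\ne\emptyset$. Since $E_{\bar{\mathbb Q}}L^{-1}\le1$, it follows that

$$E_{\bar{\mathbb Q}}\{\min(L,3)+L^{-1}-2\}\le o(1).$$

The integrand is non-negative, and it is bounded away from zero outside any neighborhood of $L=1$. So $L\to1$ in $\bar{\mathbb Q}$-probability. The total variation distance $E_{\bar{\mathbb Q}}(1-L^{-1})_+$ therefore tends to zero. ∎

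### A.3. Proof of Theorems 1 and 2

Choose a configuration with $c_0<\beta$ and $c_1<\psi(r)+\eta/2$. The first inequality can be made strict by moving $(x,S)$ slightly towards $(0,V_0)$. Let $F$ be the event that the root is selected.

Under $\Sigma^{(i)}$, the $N+1$ copies of the root of $V_i$ have equal error probabilities, by equivariance. Thus (A.4) gives $\mathbb P_0(F)=O(p^{-\beta})$. Since $c_0<\beta$, Lemma 4 forces $\mathbb Q(F)\to0$. Applying Lemma 4 under $\Sigma^{(1)}$ gives

$$E(\mathrm{FN})\ge Np^{-\beta}\,\mathbb P_1(F^c)\ge p^{1-\beta-\psi(r)-\eta}.$$

As $\mathrm{mFNR}\ge E(\mathrm{FN})/p$, this is the bound involving $\psi(r)$.

If we start instead from the configuration of Lemma 3, then $\mathbb P_1(F^c)\to1$. Since $|U|\le4K-3$, Theorem 2 follows.

For the bound involving $r$, let $\Sigma$ consist of pairs with correlation $-z$, where $\rho\le z<1$, and at most one triple. Let $\{1,2\}$ be a pair, and let $\tau$ be the probability of selecting $1$ given $(u_1,u_2)=(0,\sqrt r)$. Equivariance and (A.4) give $\tau\le\alpha/(1-\alpha)+o(1)$. This is bounded away from $1$ because $\alpha<1/2$.

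Under $(u_1,u_2)=(0,\sqrt r)$, the likelihood ratio against $(\sqrt r,0)$ is $p^{2r/(1+z)+o_P(1)}$. Changing measure as in Lemma 4 gives, for every $m$,

$$\mathrm{mFNR}\ge p^{-\beta-2r/(1+z)-o(1)}.\tag{A.6}$$

Taking $z$ close to $1$ completes the proof of Theorem 1. For (A.6) alone it suffices to symmetrize over the relabelings that preserve $\Sigma$, so this bound also holds when $\Sigma$ is known. ∎

### A.4. Proof of Lemma 5

Consider a set $U\supset W_j$ with $|U\setminus W_j|\le K-1$. Let its root part consist of $W_j$ and all elements joined to $W_j$ by a path inside $U$. Let its other parts be the remaining connected components. Obtain $V$ from $\Sigma_U$ by setting the entries between different parts to zero.

This is an explanation, and $V$ satisfies the hypotheses of Lemma 1. If $C$ is a union of parts that includes the root part, the same construction applied to $C$ returns the same parts and the matrix $V_C$. By the degree bound, at most $L_pp^s$ such sets $C$ have $s(C)=s$.

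Let $U=W_j\cup T$ with $T$ quiet. Each non-root part $B$ lies in $T$, so some correlation matrix $V'_B$ satisfies $D(\hat x_B,\hat S_B;V_B')\le\beta+\gamma$. Replace $V_B$ by $V'_B$ on every non-root part that contains a signal. The result is again an explanation, with matrix $V'$.

Let $s'(C)$ count the non-root parts of $C$ that contain a signal. On $G_j$ the root part contains no signal except possibly at $j$. Hence (A.1) gives

$$D(\hat x_C-u_je_j,\hat S_C;V'_C)\le D(\hat x_C-u_C,\hat S_C;V_C)+(\beta+\gamma)s'(C).$$

On the event in the lemma, some set $C$ therefore satisfies

$$D(\hat x_C-u_C,\hat S_C;V_C)>y+s(C)-(\beta+\gamma)s'(C).$$

For fixed $C$, the probability that $s'(C)=s'$ is $O(p^{-\beta s'})$. By Lemma 1 and a union bound, the probability in question is at most

$$\sum_{0\le s'\le s\le K-1}L_p\,p^s\,p^{-\beta s'}\,p^{-y-s+(\beta+\gamma)s'}\le L_p\,p^{-y+(K-1)\gamma}.\qquad∎$$

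### A.5. Proof of Theorem 3

Put $T_j=W_j\setminus\{j\}$ and $b=\beta+K\gamma$. By Lemma 1,

$$P(G_j\text{ holds and }T_j\text{ is not quiet}\mid u_j)\le L_pp^{-\beta-\gamma}.\tag{A.7}$$

*False positives.* Let $u_j=0$. By independence, the event $G_j^c\cap\{\hat x_j^2>\gamma\}$ has probability at most $L_pp^{-\beta-\gamma}$. If $T_j$ is quiet and $R_j>b$, then taking $T'=T_j$ shows that $J_j(W_j\cup T;0)>b$ for some quiet $T$. Lemma 5 and (A.7) now give

$$E(\mathrm{FP})\le L_pp^{1-\beta-\gamma}=o(p^{1-\beta}),$$

because $p^{-\gamma}=e^{-\sqrt{\log p}}$.

*False negatives.* Let $|u_j|\ge\sqrt r$. Then $P(\hat x_j^2\le\gamma\mid u_j)\le p^{-r+o(1)}$. The probability that $G_j$ fails or $T_j$ is not quiet is at most $L_pp^{-\beta}$.

Suppose that $T_j$ is quiet and $R_j\le b$. Taking $T=T_j$ yields a quiet $T'$ such that $J_j(U;0)\le b$ for $U=W_j\cup T'$. Put $\lambda=\sqrt r/u_j\in[-1,1]$. Some explanation of $(\lambda\hat x_U,\hat S_U)$ then has cost at most $b+\gamma$. Also,

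$$\lambda\hat x_U-\sqrt re_j=\lambda(\hat x_U-u_je_j).$$

By (2.2) and Lemma 2,

$$J_j(U;u_j)\ge\psi(r,b+\gamma)\ge\min\{\psi(r),1\}-o(1).$$

By Lemma 5, this occurs together with $G_j$ with probability at most $p^{-\min\{\psi(r),1\}+o(1)}$. Altogether,

$$E(\mathrm{FN})\le p^{1-\beta-\min\{\psi(r),r,\beta\}+o(1)}.$$

Since $r>r^*$, we have $\psi(r)>0$. Hence $E(\mathrm{TP})\sim p^{1-\beta}$ and $E(\mathrm{TN})\sim p$, and both claims follow. ∎

### A.6. Proof of Theorem 4

Write $w(V,C)=(V_C^{-1})_{11}$, which is non-decreasing in $C$. Let $\Gamma_z$ be the $2\times2$ correlation matrix with off-diagonal entry $z$.

(a) Every configuration has $c_0\ge x_1^2$ and $c_1\ge(x_1-\sqrt r)^2$. This gives the lower bound. For the upper bound, take one-part partitions, $S=V_0=V_1=\Gamma_\rho$ and $x=\min\{\sqrt r,\sqrt{\beta/\omega}\}\,e_1$.

For the limit, consider a configuration with $c_0\le\beta$ and $c_1\le2$, and put $B=B^0\cap B^1$. Since $V_1$ is block diagonal, Lemma 2 gives

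$$w(V_1,B)=w(V_1,B^0)\ge w(V_0,B^0)/a\ge\omega/a.$$

The triangle inequality in the norm defined by $(V_1)_B^{-1}$ then gives $\sqrt{\omega r/a}\le\sqrt{a\beta}+\sqrt{c_1}$. Now let $\kappa\to\infty$, so that $a\to1$.

(b) By (a) and monotonicity, it suffices to bound $\psi(r)$ from above for $\beta\le r\le4\beta$. Let $d=K-1$ and $U=\{1\}\cup T_0\cup T_1$, where $T_0$ and $T_1$ are disjoint sets of size $d$.

Define a correlation matrix $S$ as follows. The coordinates within each $T_i$ are uncorrelated, and each has correlation $\rho/\sqrt d$ with the root. The sets $T_0$ and $T_1$ are conditionally independent given the root.

Let $\mathcal E_i$ have root part $\{1\}\cup T_i$, with block taken from $S$, and singletons as its other parts. The root part is then a witness. Put $t_0=\sqrt\beta$ and $t_1=\sqrt\beta-\sqrt r$. Set $x_1=\sqrt\beta$, and $x_k=t_i\rho/\sqrt d$ for $k\in T_i$.

The root part contributes $t_i^2$ to $c_i$. By (A.1) and convexity, adding $l$ singletons changes this term by

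$$\frac{l\rho^2t_{1-i}^2}{d}-\kappa\log\Big(1-\frac{l\rho^2}d\Big)-l\ \le\ \frac ld\,(\rho^2\beta+\kappa\log\omega-d)\ \le\ 0.$$

Hence $c_0=\beta$ and $c_1=(\sqrt r-\sqrt\beta)^2$.

(c) Suppose $r^*=\beta$. For each $r<\beta$ take the configuration of Lemma 3, and let $r\uparrow\beta$. Let $W\subset B^0$ be a witness in $V_0$, and put $B=W\cap B^1$.

We have $D(x_W,S_W;(V_0)_W)<\beta$, and its quadratic term is at least $r$. So the eigenvalues of $(V_0)_W^{-1}S_W$ tend to $1$. Since $x_B=\sqrt re_1$, we also have $r\,w(V_0,B)<\beta$. Therefore $w(S,W)\ge\omega-o(1)$ and $w(S,B)\to1$.

The set $W$ meets at most $K-1$ non-root parts of $P_1$. By (A.3), deletion of coordinates and (A.1),

$$K-1\ge\kappa\log\frac{\det S_B\,\det S_{W\setminus B}}{\det S_W}\ge\kappa\log\frac{w(S,W)}{w(S,B)}.$$

The second inequality is the chain rule for Gaussian mutual information. In the limit we obtain $\kappa\log\omega\le K-1$. ∎

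### A.7. Proof of Theorem 5

For $|z|<1$, put

$$F_z(a,v)=\frac{(\kappa+r)(a-z)^2}{1-z^2}+\kappa\,\phi\Big(\frac v{1-z^2}\Big),$$

so that $h(r)=\min\{F_\rho:F_0\le1\}$. In the variables $(a\sqrt{\kappa+r},v)$, the constraint set is compact, does not depend on $r$, and is preserved by shrinking the first variable. It follows that $h$ is continuous and non-decreasing.

We need two facts. First, let $(x,S)$ be two-dimensional with $x_1=\sqrt r$ and $S_{11}=1$. Complete the square as

$$(x_2-z\sqrt r)^2+\kappa(S_{12}-z)^2=(\kappa+r)(a-z)^2+R,$$

where $a$ and $R\ge0$ do not depend on $z$. With $v_0=\det S$ and $v=v_0+R/\kappa$, we have for all $z$

$$D(x,S;\Gamma_z)=r+F_z(a,v)+\kappa\log(v/v_0),\qquad v\ge v_0.\tag{A.8}$$

Second, if $F_0(a,v)\le1$ and $|z|\ge\rho$, then $F_z(a,v)\ge h(r)$. To see this, put $\lambda=\rho/z$, $\tilde a=\lambda a$ and $\tilde v=\lambda^2v+1-\lambda^2$. Then $F_0(\tilde a,\tilde v)\le F_0(a,v)$ and $F_\rho(\tilde a,\tilde v)\le F_z(a,v)$, because in each case the quadratic term does not increase and the argument of $\phi$ moves towards $1$.

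We now prove the implications

$$r<r^*\ \Longrightarrow\ r+\min\{h(r),(\omega-1)r\}<\beta,\tag{A.9}$$

$$r+h(r)+(\kappa\log\omega-1)_+\le\beta\ \Longrightarrow\ r\le r^*.\tag{A.10}$$

For (A.9), take the configuration of Lemma 3 and a witness $\{1,k\}\subset B^0$, with correlation $z$ in $V_0$. If $k\in B^1$, then $x_k=0$ and $c_0\ge\omega r$. Otherwise, (A.3) and (A.8) on $\{1,k\}$ give $F_0(a,v)\le1$. In that case $c_0\ge r+F_z(a,v)\ge r+h(r)$.

For (A.10), let $(a,v)$ attain $h(r)$. Take $x=(\sqrt r,0,a\sqrt r)'$, and let $S$ be the covariance matrix of

$$(Z_1,\ \rho Z_1+\omega^{-1/2}Z_2,\ aZ_1+\sqrt vZ_3)$$

for independent standard normal $Z_1,Z_2,Z_3$. Let $P_1=\{\{1,2\},\{3\}\}$ and $P_0=\{\{1,3\},\{2\}\}$, each with root block $\Gamma_\rho$. By (A.1) and (A.8),

$$c_1=\{F_0(a,v)-1\}_+=0,\qquad c_0=r+h(r)+(\kappa\log\omega-1)_+.$$

This proves (A.10).

Next apply (A.8) to $x=\sqrt re_1$ and $S=\Gamma_\rho$. It yields a point with $F_0=\kappa\log\omega-\Delta(r)$ and $F_\rho=(\omega-1)r-\Delta(r)$, where

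$$\Delta(r)=\kappa\log\{1+(\omega-1)r/(\kappa+r)\}.$$

Hence

$$h(r)\le(\omega-1)r-\Delta(r)\quad\text{whenever}\quad\kappa\log\omega\le1+\Delta(r).\tag{A.11}$$

(a) We have $h(r)=0$ exactly when $F_0(\rho,1/\omega)=\kappa\log\omega+\rho^2r\le1$. In particular $h(0)=0$, so $r+h(r)=\beta$ has a unique root. By (A.11), the minimum in (A.9) is $h(r)$. Thus (A.9) and (A.10) identify the root with $r^*$. It is less than $\beta$ exactly when $h(\beta)>0$.

(b) The hypothesis is $\kappa\log\omega<1+\Delta(\beta/\omega)$. For $r$ near $\beta/\omega$, (A.11) bounds the left side of the inequality in (A.10) by $\omega r-\Delta(r)+(\kappa\log\omega-1)_+$. This is less than $\beta$ at $r=\beta/\omega$, and hence also for slightly larger $r$.

(c) The constraint in (4.1) gives $h(r)\ge\omega(\rho\sqrt{\kappa+r}-1)_+^2$. At $r=\beta/\omega$, the hypothesis makes this at least $(\omega-1)r$. Then (A.9) excludes $r^*>\beta/\omega$. ∎

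### A.8. Proof of Corollary 1

(a) Let $v=\Omega e_j/\Omega_{jj}$. Let $\tilde v$ retain the $j$th entry of $v$ and the $K-1$ other entries that are largest in absolute value. Then $\|v-\tilde v\|^2\le M^2/K$ and $(v-\tilde v)'\Sigma v=0$. Hence

$$\tilde v'\Sigma\tilde v\le1/\omega+C_0M^2/K.$$

For any $\omega'\in(1,\omega)$, the class is therefore contained in $\mathcal C(\omega',K,C_0)$ once $K$ is large. Take $\omega'$ close to $\omega$, then $K$ large, then $\kappa$ large. Form $\hat S$ from only $\lceil2\kappa\log p\rceil$ of the $m$ independent residual vectors, and apply Theorems 3 and 4(a).

(b) Choose $\kappa$ with $m\le2\kappa\log p$, and choose $K\ge\kappa\log\omega+2$. Supplying additional independent $N(0,\Sigma)$ vectors cannot make the problem harder, so we may assume (A3). By Theorem 4(b), $r^*=\beta$. Theorem 2 now applies. The matrices in its proof have bounded blocks, bounded spectrum and $\min_k\Omega_{kk}\ge\omega$, so they lie in the stated class for suitable $C_0$ and $M$. ∎

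## Reference

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *The Annals of Statistics*, **52**. arXiv:2109.13601.

Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T. and Liu, T. (2016). Info-clustering: a mathematical theory for data clustering. arXiv:1605.01233.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*, **59**, 7071–7096.

Dai, O. E., Cullina, D. and Kiyavash, N. (2023). Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.

Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics*, **38**, 1686–1732.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *The Annals of Mathematical Statistics*, **36**, 369–401.

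Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *The Annals of Statistics*, **40**, 73–103.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, **15**, 2723–2772.

Li, J. and Zhong, P.-S. (2014). A rate optimal procedure for sparse signal recovery under dependence. arXiv:1410.2839.

Li, J. and Zhong, P.-S. (2017). A rate optimal procedure for recovering sparse differences between high-dimensional means under dependence. *The Annals of Statistics*, **45**, 557–590.

Rabinovich, M., Ramdas, A., Jordan, M. I. and Wainwright, M. J. (2020). Optimal rates and trade-offs in multiple testing. *Statistica Sinica*, **30**, 741–762.

Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control*, **10**, 65–103.

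Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, **6**, 38–90.

Wang, R. and Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, **21**, 163–179.
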